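# Sharp limits of time averaging for momentum SGD with vanishing damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study averages of momentum SGD with learning rates $\alpha_k\propto k^{-a}$ and damping $\mu_k\propto k^{-b}$, where $0<b<a$ and $a+b\le1$, with a large enough damping constant if $a+b=1$. The objective is smooth and strongly convex, and the noise is smooth with all moments. For $a<3b$ we show that no deterministic weights, of either sign, restore the root-$n$ rate. Every weighted average has mean-square error at least of order $n^{-(1+a-3b)}$ on one of two explicit one-dimensional problems. Signed weights attain this order whenever the Hessian at the minimizer is non-resonant, which is automatic in dimension one. For such Hessians and $a+b<1$, we prove a central limit theorem (CLT) for centered averages, with an extra covariance term given by third derivatives of the objective. For Nesterov-type damping, $a+b=1$ with $a<3/4$, we identify the limit law of the uniform average. It is not Gaussian unless that term vanishes.

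## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be strongly convex with minimizer $x^*$ and Hessian $A=\nabla^2f(x^*)$. We study the momentum SGD (mSGD) iteration
$$
v_k=(1-\alpha_k\mu_k)v_{k-1}-\alpha_k\nabla f(x_{k-1})+\alpha_k\xi_k,\qquad x_k=x_{k-1}+\alpha_kv_k, \tag{1.1}
$$
where the gradient noise $\xi_k$ has covariance $\Sigma$ at $x^*$ and the damping $\mu_k$ tends to zero. It discretizes $\ddot x+\mu(t)\dot x+\nabla f(x)=\xi$. The choice $\mu(t)=3/t$ corresponds to Nesterov's method [16].

Li, Xiao and Yang [13] studied the CLT for the last iterate of (1.1). For vanilla SGD (vSGD) they also considered the time average
$$
\bar x_n=\frac1{T_n}\sum_{k=1}^n\alpha_kx_{k-1},\qquad T_n=\sum_{k=1}^n\alpha_k,\qquad S_n=\sum_{k=1}^n\alpha_k^2 .
$$
When $f$ is quadratic and $S_n\to\infty$, they found that $T_nS_n^{-1/2}(\bar x_n-x^*)\Rightarrow N(0,V_0)$, where $V_0=A^{-1}\Sigma A^{-1}$ is the covariance of Polyak and Juditsky [14]. They gave a nonlinear example in which this fails because the mean of $\bar x_n$ is too far from $x^*$.

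Other work also points to bias as the obstacle to averaging. In linear stochastic approximation, slowly decaying steps can cause a dominant bias while the covariance stays optimal [11]. Extrapolation in the step size reduces the bias of vSGD [5, 15], and general averaging weights are analyzed in [19]. For momentum methods, last-iterate CLTs with non-vanishing damping appear in [3, 7], and CLTs for averages with fixed momentum in [12, 17]. Letting the momentum tend to one is mentioned as future work in [12]. The closest result that we know is due to An and Huo [1]. They obtain the covariance $V_0$ for an averaged Adam-type method whose momentum tends to one more slowly than $1-O(1/k)$. In a scalar linear model they find a larger variance at the borderline rate.

We ask how far the time-average CLT extends to (1.1) if one may recenter the average or change its weights. Take $\alpha_k\propto k^{-a}$ and $\mu_k\propto k^{-b}$. Under the schedule and smoothness assumptions (A1)–(A3) of Section 2, the answer is governed by
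$$
\lambda_k=\alpha_k/\mu_k^3 .
$$
There are three results, of which the last is the main one.

1. *CLT for the centered time average.* Let $A$ be non-resonant and $a+b<1$. Then $T_n(\bar x_n-\mathbb E\bar x_n)$ is asymptotically normal with covariance $\sum_k\alpha_k^2(V_0+\lambda_kV_1)$, provided $\sum_k\alpha_k^2(1+\lambda_k)=\infty$. The matrix $V_1$ is explicit in $\nabla^3f(x^*)$. If $V_1\ne0$, it dominates exactly when $a<3b$.

2. *Non-Gaussian limits for Nesterov-type damping.* Let $A$ be non-resonant, $a+b=1$ and $V_1\neq0$. The rescaled time average for $a<2/3$, and the rescaled uniform average for $a<3/4$, converge to integrals of square-root diffusions. No centering and scaling gives a nondegenerate Gaussian limit.

3. *Lower bound for arbitrary weights.* Every deterministic combination of $x_0,\dots,x_n$ with weights summing to one has mean-square error at least $(1+\lambda_n)/(Cn)$ on one of two fixed one-dimensional problems. Signed weights depending only on $(a,b)$ attain this order for every non-resonant $A$. Thus averaging can reach the root-$n$ rate on all these problems if and only if $a\ge3b$.

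The mechanism is as follows. The iterates oscillate with energy of order $\alpha_k/\mu_k$, and this energy stays correlated for about $1/(\alpha_k\mu_k)$ steps. In an asymmetric well, the center of the oscillation is displaced in proportion to the energy. An average therefore inherits the slow fluctuations of the energy. In physics this effect is known as the zero-frequency spectral peak of an underdamped oscillator [6]. The first two results use classical tools: stochastic averaging with perturbed test functions [9, 10] and the Birkhoff normal form [2]. The third must handle weights that oscillate arbitrarily. For it we use Urabe's isochronous potential [18] and a truncation in the spirit of Carleman [4].

Section 2 collects assumptions and lemmas. Sections 3, 4 and 5 prove the three results, and Section 6 concludes. The longer proofs of lemmas are in the Appendix.

## 2 Assumptions and Lemmas

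**Assumption A.** Learning rates and damping.

- (A1) $\alpha_k=K_\alpha k^{-a}$ and $\mu_k=K_\mu k^{-b}$, with $K_\alpha,K_\mu>0$, $0<b<a$ and $a+b\le1$. If $a+b=1$, then $r:=K_\alpha K_\mu>\frac32(a-b)$.

**Assumption B.** Noise and initial value.

- (A2) $x_0,v_0$ are deterministic, and $\xi_k=\xi(x_{k-1},s_k)$ with i.i.d. samples $s_k$ and $\mathbb E\xi(x,s)=0$. The map $\xi(\cdot,s)$ is $C^\infty$. The variables $|\xi(x^*,s)|$ and $\sup_x|\nabla^l\xi(x,s)|$, $l\ge1$, have all moments. Finally, $\Sigma=\operatorname{Cov}\xi(x^*,s)\succ0$.

**Assumption C.** Objective.

- (A3) $f$ is $C^\infty$ and strongly convex, and each derivative of order at least two is bounded.
- (A4) (**Non-resonance**) $A$ has eigenvalues $\omega_1^2,\dots,\omega_d^2$, where the $\omega_j>0$ are linearly independent over $\mathbb Q$.

**Remark 2.1.** Apart from the condition on $r$, (A1) describes the polynomial schedules proposed in [13, Section 4.3]. If $a+b=1$, then $\mu_kT_k\to r/(1-a)$, and Nesterov's value $3$ is allowed for $1/2<a<3/4$. Condition (A4) holds for almost every $A$, and always when $d=1$.

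**Notational convention.** We choose coordinates with $x^*=0$, $f(0)=0$ and $A=\operatorname{diag}(\omega_j^2)$. Put $Z_k=(x_k,v_k)$, $R(x)=Ax-\nabla f(x)$ and
$$
c=a-b,\quad \gamma=a+b,\quad \beta_k=\varepsilon_k^2=\frac{\alpha_k}{\mu_k},\quad \rho_k=\alpha_k\mu_k .
$$
We often use $\alpha_k^2=\rho_k\beta_k=o(\rho_k)$, $1/k=O(\rho_k)$ and $\lambda_k=\beta_k^2/\rho_k$. Let $\mathcal F_k=\sigma(s_1,\dots,s_k)$ and $\mathbb E_k=\mathbb E[\,\cdot\,|\mathcal F_k]$. The symbols $O_*$ and $o_*$ denote bounds that hold in $L^l$ for every finite $l$. The constant $C$ may change from line to line. With $e_j$ the coordinate vectors, define
$$
g_j=-\frac{A^{-1}\nabla^3f(0)[e_j,e_j]}{2\omega_j^2},\qquad V_1=\frac12\sum_{j=1}^d\Sigma_{jj}^2\,g_jg_j^T. \tag{2.1}
$$
For $d=1$, this gives $V_1=\Sigma^2f'''(0)^2/(8A^4)$.

The first lemma is the counterpart of [13, Lemma 4.2] for our assumptions.

**Lemma 2.1.** *Under (A1)–(A3), $Z_k=O_*(\varepsilon_k)$.*

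Suppose that $\Theta_k(z)$ is a fixed finite sum of monomials in $z$ times powers of $k$, each term being $O_*(\theta_k)$ at $z=Z_k$. Suppose also that $|w_k|\le C\bar w_k$ and $|w_{k+1}-w_k|\le C\bar w_k/k$, where $\bar w_k$ and $\theta_k$ have the order of powers of $k$. Summation by parts gives
$$
\sum_{k=1}^nw_k\big[\Theta_k(Z_{k-1})-\Theta_k(Z_k)\big]=O_*\Big(\sum_{k=1}^n\frac{\bar w_k\theta_k}k\Big). \tag{2.2}
$$

We rescale the $k$th step by setting $y_k=(q_k,p_k)=Z_{k-1}/\varepsilon_k$ and $y_k'=Z_k/\varepsilon_k$. On functions of $y=(q,p)$ define
$$
\mathcal H_\varepsilon=p\cdot\nabla_q-\varepsilon^{-1}\nabla f(\varepsilon q)\cdot\nabla_p,\qquad \mathcal S=-p\cdot\nabla_p+\tfrac12\Sigma:\nabla_p^2,
$$
with $\mathcal H_0=p\cdot\nabla_q-Aq\cdot\nabla_p$.

**Lemma 2.2.** *Under (A1)–(A3), every polynomial $\psi$ satisfies*
$$
\mathbb E_{k-1}\psi(y_k')-\psi(y_k)=\alpha_k\,\mathcal G\psi(y_k;\varepsilon_k,\mu_k),\qquad \mathcal G=\mathcal H_\varepsilon+\mu\mathcal S+\varepsilon\mu\mathcal N, \tag{2.3}
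$$
$$
\psi(y_k')-\mathbb E_{k-1}\psi(y_k')=\sqrt{\rho_k}\,\big(\nabla_p\psi(y_k)\cdot\xi_k+o_*(1)\big). \tag{2.4}
$$
*Here $\mathcal H_\varepsilon\psi$ and $\mathcal N\psi$ have Taylor expansions of every order in $(\varepsilon,\mu)$, with coefficients polynomial in $y$ and remainders of polynomial growth in $y$.*

Let $I_j=\frac12(p_j^2+\omega_j^2q_j^2)$, and let $\langle P\rangle$ be the average of $P$ over the $d$ arguments of $p_j+i\omega_jq_j$. In these complex coordinates $\mathcal H_0$ is diagonal on monomials. Hence, under (A4), for every polynomial $P$ the average $\langle P\rangle$ is a polynomial in $I$, and
$$
P-\langle P\rangle=\mathcal H_0\chi \tag{2.5}
$$
for a polynomial $\chi$ depending linearly on $P$. Since $\langle p_ip_j\rangle=\delta_{ij}I_j$, we have $\langle\mathcal S(\phi\circ I)\rangle=(\bar{\mathcal S}\phi)\circ I$, where
$$
\bar{\mathcal S}=\sum_j\big(\tfrac12\Sigma_{jj}-I_j\big)\partial_j+\tfrac12\Sigma_{jj}I_j\partial_j^2 .
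$$
The invariant law $\pi$ of $\bar{\mathcal S}$ is the product of exponential laws with means $\Sigma_{jj}/2$. Up to terms of lower degree, $\bar{\mathcal S}$ multiplies a monomial of degree $l$ by $-l$. So $\bar{\mathcal S}\phi=\pi(\psi)-\psi$ has a polynomial solution $\phi$ for every polynomial $\psi$.

**Lemma 2.3** (Birkhoff; see [2, Appendix 7]). *Under (A3) and (A4), for every $M$ there are polynomials $J_j(z)=I_j(z)+O(|z|^3)$ with $\mathcal H_1J_j(z)=O(|z|^M)$ as $z\to0$.*

The $J_j$ are Taylor polynomials of the actions in the normal form of $f(x)+|v|^2/2$. We write $J^\varepsilon(y)=\varepsilon^{-2}J(\varepsilon y)$.

**Lemma 2.4.** *Assume (A1)–(A4), fix $N>0$, and take $M$ large enough.*

*(a) For each polynomial $\phi$ on $\mathbb R^d$ there is a polynomial $\chi_\phi$, linear in $\phi$, such that at $(y_k;\varepsilon_k,\mu_k)$*
$$
\mu^{-1}\mathcal G\big[\phi(J^\varepsilon)+\mu\chi_\phi\big]=(\bar{\mathcal S}\phi)\circ I+o_*(1).
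$$

*(b) Let $P(y;\varepsilon)$ be a polynomial, $P_0=P(\cdot;0)$, and $\bar{\mathcal S}\phi_0=\pi\langle P_0\rangle-\langle P_0\rangle$. There are polynomials $B(\varepsilon,\mu)$ and $\phi(y;\varepsilon,\mu)$, with $B(0,0)=\pi\langle P_0\rangle$ and $\phi(\cdot;0,0)=\phi_0\circ I$, such that $\phi_k=\phi(\cdot;\varepsilon_k,\mu_k)$ satisfies*
$$
P(y_k;\varepsilon_k)=B(\varepsilon_k,\mu_k)+\rho_k^{-1}\big[\phi_k(y_k)-\mathbb E_{k-1}\phi_k(y_k')\big]+O_*(k^{-N}).
$$

We also use the martingale CLT [8, Corollary 3.1]. The row sums of a martingale difference array converge to $N(0,V)$ if the summed conditional covariances converge to $V$ in probability and the summed fourth moments tend to zero.

## 3 CLT for the time average

**Theorem 3.1.** *Assume (A1)–(A4) and $a+b<1$. Let $w_k=k^{-\kappa}\varphi(k/n)$ with $\kappa\in\mathbb R$ and $\varphi\in C^1[0,1]$. If $D_n^2:=\sum_{k\le n}k^{-2\kappa}(1+\lambda_k)\to\infty$, then*
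$$
\frac1{D_n}\sum_{k=1}^nw_k(x_{k-1}-\mathbb Ex_{k-1})\Rightarrow N(0,V),\qquad V=\lim_{n\to\infty}\frac1{D_n^2}\sum_{k=1}^nw_k^2(V_0+\lambda_kV_1).
$$

The proof rests on the following decomposition, which also holds for $a+b=1$.

**Lemma 3.1.** *Assume (A1)–(A4) and fix $N>0$. Then*
$$
x_{k-1}=B_k+\Delta_k+\Theta_k(Z_{k-1})-\Theta_k(Z_k)+O_*(k^{-N}). \tag{3.1}
$$
*Here $B_k$ is a deterministic finite combination of powers $k^{-\sigma}$, with $\sigma=ic/2+jb$ for integers $i\ge2$, $j\ge0$. The function $\Theta_k$ is as in (2.2), with $\theta_k=\sqrt{(1+\lambda_k)/\rho_k}$. The $\Delta_k$ are martingale differences, and*
$$
\Delta_k=A^{-1}\xi_k+\sqrt{\lambda_k}\,\Big(\sum_jg_j\,p_{k,j}\,\xi_{k,j}+o_*(1)\Big). \tag{3.2}
$$

*Proof.* Put $\Lambda_k(x,v)=\alpha_k^{-1}((1-\rho_k)v+\mu_kx)$. Iteration (1.1) gives the identity
$$
Ax_{k-1}=\xi_k+R(x_{k-1})+\Lambda_k(Z_{k-1})-\Lambda_k(Z_k), \tag{3.3}
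$$
and $\Lambda_k(Z_k)=O_*(\rho_k^{-1/2})$.

Apply Lemma 2.4(b), componentwise, to a Taylor polynomial in $\varepsilon$ of $\varepsilon^{-2}A^{-1}R(\varepsilon q)$ of high order. Here
$$
P_0=-\tfrac12A^{-1}\nabla^3f(0)[q,q],\qquad \langle P_0\rangle=\sum_jg_jI_j, \tag{3.4}
$$
and we may take $\phi_0=\sum_jg_jI_j$. Set
$$
B_k=\beta_kB(\varepsilon_k,\mu_k),\qquad \Theta_k(z)=A^{-1}\Lambda_k(z)+\frac{\beta_k}{\rho_k}\phi_k(z/\varepsilon_k),
$$
$$
\Delta_k=A^{-1}\xi_k+\frac{\beta_k}{\rho_k}\big[\phi_k(y_k')-\mathbb E_{k-1}\phi_k(y_k')\big].
$$
This gives (3.1). Since $\beta_k/\rho_k=\sqrt{\lambda_k/\rho_k}$, (2.4) gives (3.2). ∎

*Proof of Theorem 3.1.* We have $k^{-2\kappa}(1+\lambda_k)\asymp k^{2\tau}$ for some $\tau\ge-1/2$, so $D_n^2\asymp\sum_{k\le n}k^{2\tau}$.

**Step 1.** Reduction to a martingale.

Take $N>1-\kappa$ in (3.1). The remainders contribute $O_*(1)$ to the weighted sum. By (2.2), the terms in $\Theta_k$ contribute $O_*(\sum_{k\le n}k^{\tau+\gamma/2-1})$. This is $o_*(D_n)$ because $\gamma<1$. Subtracting expectations leaves $\sum w_k\Delta_k+o_*(D_n)$.

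**Step 2.** A law of large numbers.

Let $|u_k|\le Ck^{2\tau}$ and $|u_{k+1}-u_k|\le Ck^{2\tau-1}$, and let $P$ be a polynomial. Lemma 2.4(b), (2.4) and (2.2) give
$$
\Big\|\sum_{k\le n}u_k\big(P(y_k)-\pi\langle P\rangle\big)\Big\|_{L^2}\le o(D_n^2)+C\Big(\sum_{k\le n}k^{4\tau+\gamma}\Big)^{1/2}+C\sum_{k\le n}k^{2\tau+\gamma-1}.
$$
The right side is $o(D_n^2)$, again because $\gamma<1$.

**Step 3.** Conditional covariance and fourth moments.

By (3.2),
$$
\mathbb E_{k-1}\Delta_k\Delta_k^T=V_0+\sqrt{\lambda_k}\,\ell(p_k)+\lambda_k\sum_{i,j}g_ig_j^T\Sigma_{ij}\,p_{k,i}p_{k,j}+o_*(1+\lambda_k),
$$
where $\ell$ is linear. We have $\pi\langle p_i\rangle=0$ and $\pi\langle p_ip_j\rangle=\delta_{ij}\Sigma_{jj}/2$. Step 2, with $u_k=w_k^2\sqrt{\lambda_k}$ and $u_k=w_k^2\lambda_k$, shows that
$$
D_n^{-2}\sum_kw_k^2\,\mathbb E_{k-1}\Delta_k\Delta_k^T\to V\quad\text{in probability}.
$$
The limit defining $V$ exists by Riemann sums if $\tau>-1/2$, and by logarithmic averaging if $\tau=-1/2$. Finally, $\sum w_k^4\mathbb E|\Delta_k|^4\le C\sum k^{4\tau}=o(D_n^4)$. The martingale CLT applies. ∎

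**Remark 3.1.** Take $w_k\propto\alpha_k$ and put $S_n'=\sum_{k\le n}\alpha_k^2\lambda_k=\sum_{k\le n}\beta_k^3$. The condition $D_n\to\infty$ means $a\le1/2$ or $a-b\le1/3$. The theorem then gives the following limits for $T_n(\bar x_n-\mathbb E\bar x_n)$.

| Schedule | Divide by | Limit covariance |
|---|---|---|
| $a>3b$ | $\sqrt{S_n}$ | $V_0$ |
| $a=3b$ | $\sqrt{S_n}$ | $V_0+K_\alpha K_\mu^{-3}V_1$ |
| $a<3b$ | $\sqrt{S_n'}$ | $V_1$ |

If $a<3b$ and $V_1\ne0$, the scaling of [13, Section 5] therefore fails even after exact centering.

## 4 Time average with Nesterov-type damping

In this section $a+b=1$, so $\rho_k=r/k$ and $c=2a-1$. Let $\mathcal I_1,\dots,\mathcal I_d$ be independent stationary solutions, indexed by $u\in\mathbb R$, of
$$
d\mathcal I_j=\big(\tfrac r2\Sigma_{jj}-(r-c)\mathcal I_j\big)du+\sqrt{r\Sigma_{jj}\mathcal I_j}\,dW_j .
$$
Their joint generator is $\mathcal L=r\bar{\mathcal S}+c\sum_jI_j\partial_j$. Each $\mathcal I_j(u)$ is exponential with mean $r\Sigma_{jj}/(2(r-c))$, and the autocorrelation is $e^{-(r-c)|u-u'|}$.

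**Theorem 4.1.** *Assume (A1)–(A4), $a+b=1$, $a<3/4$ and $\kappa<2-2a$. Put $\tilde x_n=\sum_{k\le n}k^{-\kappa}x_{k-1}/\sum_{k\le n}k^{-\kappa}$. Then*
$$
\frac{\tilde x_n-x^*}{\beta_n}\Rightarrow(1-\kappa)\sum_{j=1}^dg_j\int_0^1t^{-\kappa-c}\,\mathcal I_j(\log t)\,dt. \tag{4.1}
$$
*If $e\in\mathbb R^d$ and $e^TV_1e>0$, no deterministic centering and scaling of $e^T\tilde x_n$ has a nondegenerate Gaussian limit.*

The theorem covers the uniform average ($\kappa=0$) for $a<3/4$, and $\bar x_n$ ($\kappa=a$) for $a<2/3$.

*Proof.* Put $\mathbf I_k=I(y_k')=I(y_k)+o_*(1)$. Note that $c<1/2$ and $\kappa+c<1$.

**Step 1.** Reduction to the actions.

Sum (3.3) with weights $k^{-\kappa}$. The noise and the terms in $\Lambda_k$ have $L^2$ norm at most
$$
C\Big(\sum k^{-2\kappa}\Big)^{1/2}+C\sum k^{-\kappa-1/2}=o(n^{1-\kappa-c}).
$$
Next, $A^{-1}R(x_{k-1})=\beta_k(P_0(y_k)+o_*(1))$ with $P_0$ from (3.4). By (2.5) and Lemma 2.2, $P_0(y_k)-\langle P_0\rangle(y_k)$ is the sum of $\alpha_k^{-1}[\chi(y_k')-\chi(y_k)]$, a martingale difference of size $O_*(\varepsilon_k^{-1})$, and $o_*(1)$. With weights $k^{-\kappa}\beta_k$, the first two terms contribute at most
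$$
C\sum k^{-\kappa-c+a-1}+C\Big(\sum k^{-2\kappa-c}\Big)^{1/2}=o(n^{1-\kappa-c})
$$
in $L^2$. Therefore
$$
\frac{\tilde x_n}{\beta_n}=\frac{1-\kappa}n\sum_{k\le n}(k/n)^{-\kappa-c}\sum_jg_j\mathbf I_{k,j}+o_{L^2}(1). \tag{4.2}
$$

**Step 2.** Conditional moments of the actions.

For a polynomial $\phi$, put $[\phi]_k=\phi(J(Z_k)/\beta_k)+\mu_k\chi_\phi(y_k')$, so that $[\phi]_k=\phi(\mathbf I_k)+o_*(1)$. Lemma 2.4(a) and $\beta_{k-1}/\beta_k=1+c/k+O(k^{-2})$ give
$$
\mathbb E_{k-1}[\phi]_k=[\phi+k^{-1}\mathcal L\phi]_{k-1}+o_*(1/k).
$$
By linearity, this is uniform on bounded sets of polynomials of bounded degree. Since $\mathcal L$ does not raise the degree, iteration gives, for $0<t'\le t\le1$,
$$
\mathbb E_{\lfloor nt'\rfloor}\,\phi(\mathbf I_{\lfloor nt\rfloor})=\big(e^{\log(t/t')\mathcal L}\phi\big)(\mathbf I_{\lfloor nt'\rfloor})+o_*(1). \tag{4.3}
$$

**Step 3.** Identification of the limit.

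On polynomials, $\mathcal L$ is triangular with diagonal entries $-(r-c)l$, where $l$ is the degree. Hence $e^{u\mathcal L}\phi$ converges to the stationary mean of $\phi$ as $u\to\infty$. Apply (4.3) successively, ending at a time $t'$ that is sent to zero after $n\to\infty$. As $\mathbf I_k=O_*(1)$, all mixed moments of $(\mathbf I_{\lfloor nt\rfloor})_{t>0}$ converge to those of $(\mathcal I(\log t))_{t>0}$.

By dominated convergence, all moments of the main term in (4.2) converge to those of the right side of (4.1). That variable has a finite exponential moment by Jensen's inequality, so its moments determine its law. This proves (4.1).

The $d$ integrals in (4.1) are independent, nonnegative and nonconstant, so none is Gaussian. If $e^Tg_j\ne0$ for some $j$, Cramér's decomposition theorem shows that the limit in direction $e$ is not Gaussian. The convergence of types theorem gives the last claim. ∎

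## 5 Lower bound for arbitrary weights

Take $d=1$, $x_0=1$, $v_0=0$, and let the $\xi_k$ be independent uniform signs. We compare $f_{\rm lin}(x)=x^2/2$ with a fixed function $f_{\rm iso}$ that satisfies (A3) and
$$
f_{\rm iso}(x)=1+x-\sqrt{1+2x}\qquad\text{for }|x|\le\tfrac14 .
$$
Such a function is obtained by extending $f_{\rm iso}''$ to a smooth positive function that is constant outside $[-1,1]$. Both objectives have $x^*=0$ and $A=\Sigma=1$. Each problem is a finite sum with the two terms $f(x)\pm x$.

**Theorem 5.1.** *Assume (A1). There are $C$ and $n_0$ such that for all $n\ge n_0$ and all real numbers $w_0,\dots,w_n$ with sum one, the average $\hat x_n=\sum_{k=0}^nw_kx_k$ satisfies*
$$
\mathbb E_{\rm lin}\,\hat x_n^2+\operatorname{Var}_{\rm iso}(\hat x_n)\ge\frac{1+\lambda_n}{Cn}.
$$

**Remark 5.1.** The weights may be tuned to both problems and need not be bounded. Since the second term is a variance, no deterministic bias correction for $f_{\rm iso}$ helps. Velocities and stochastic gradients are combinations of iterates with total weight zero, so linear corrections using them are also covered.

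The bound has the right order.

**Theorem 5.2.** *For all $a,b$ as in (A1) there is $\varphi\in C^1[0,1]$, depending only on $(a,b)$, with the following property. For every problem satisfying (A1)–(A4), in any dimension,*
$$
\hat x_n=\frac{\sum_{k\le n}\varphi(k/n)x_{k-1}}{\sum_{k\le n}\varphi(k/n)}\qquad\text{satisfies}\qquad \mathbb E|\hat x_n-x^*|^2=O\Big(\frac{1+\lambda_n}n\Big).
$$

For example, when $a=1/2$ and $b=1/4$, the optimal root-mean-square error of averaging has order $n^{-3/8}$.

*Proof of Theorem 5.2.* Only finitely many of the exponents $\sigma=ic/2+jb$ in Lemma 3.1 are at most $1/2$. Distinct powers are linearly independent, so we can choose $\varphi$ supported in $[1/2,1]$ with $\int\varphi=1$ and $\int\varphi(t)t^{-\sigma}dt=0$ for these $\sigma$. Then $\sum\varphi(k/n)=n+O(1)$ and $\sum\varphi(k/n)B_k=o(\sqrt n)$.

Take $N=2$ in (3.1). By (3.2), (2.2) and $\theta_k\le C\sqrt{k(1+\lambda_k)}$, the remaining terms have $L^2$ norm $O(\sqrt{n(1+\lambda_n)})$. ∎

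We now prepare the proof of Theorem 5.1. The useful property of $f_{\rm iso}$ is that all small oscillations have the same period. With $h(x)=\sqrt{1+2x}-1$, we have $f_{\rm iso}'=h/(1+h)$ and $h'=1/(1+h)$ near zero. Direct differentiation shows that
$$
\zeta(x,v)=\big(v+ih(x)\big)e^{-iv}\qquad\text{satisfies}\qquad \big(v\partial_x-f_{\rm iso}'\partial_v\big)\zeta=i\zeta \tag{5.1}
$$
near the origin. Since $\zeta=v+ix+O(|z|^2)$, it is a local coordinate. We extend $\zeta$ from a neighborhood of the origin to a smooth compactly supported function, and write $\zeta_k=\zeta(Z_k)$.

Let $\mathcal P$ be the space of real-valued polynomials in $\zeta,\bar\zeta$ of degree at most $D$, where $D\ge2$. Let $\|P\|$ be the Euclidean norm of the nonconstant coefficients of $P$. The rotation generator $\Omega$ multiplies $\zeta^j\bar\zeta^l$ by $i(j-l)$. Define $\mathcal T_kP\in\mathcal P$ as the Taylor polynomial at zero, in the coordinate $\zeta$, of $z\mapsto\mathbb E[P(\zeta_k)\mid Z_{k-1}=z]$. The derivatives of this function are bounded by $C\|P\|$, uniformly in $k$. Hence
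$$
\mathbb E_{k-1}P(\zeta_k)=(\mathcal T_kP)(\zeta_{k-1})+O\big(\|P\|\,|Z_{k-1}|^{D+1}\big). \tag{5.2}
$$

**Lemma 5.1.** *Assume (A1) and fix $D$. For $f_{\rm iso}$, all $P\in\mathcal P$ and all large $j\le k$:*

*(a) $\|\mathcal T_j\cdots\mathcal T_kP\|\le C\|P\|$.*

*(b) $\|(\mathcal T_kP-P-\alpha_k\Omega P)(\varepsilon_k\,\cdot)\|\le C\rho_k\|P(\varepsilon_k\,\cdot)\|$.*

*Moreover:*

*(c) $\zeta_k/\varepsilon_k$ converges in law, with all moments, to a nondegenerate rotation-invariant Gaussian law $\nu$ on $\mathbb C$.*

*Proof of Theorem 5.1.* All estimates below are uniform in the weights.

**Step 1.** Effective weights.

For both objectives, (1.1) is the same linear recursion, driven by the inputs $\xi_k+R(x_{k-1})$. So there are deterministic numbers $U_k$, common to both problems, with
$$
\hat x_n=U_0x_0+\sum_{k=1}^nU_k\big(\xi_k+R(x_{k-1})\big).
$$
If $x_0$ and all inputs equal one, then $x_k\equiv1$. Hence $\sum_{k=0}^nU_k=1$. For $f_{\rm lin}$ we have $R=0$, and therefore
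$$
\mathbb E_{\rm lin}\hat x_n^2=|U|^2:=\sum_{k=0}^nU_k^2\ge\frac1{n+1}.
$$
This proves the theorem when $a\ge3b$ or $|U|^2\ge\lambda_n/n$.

From now on, assume $a<3b$ and $|U|^2\le\lambda_n/n\asymp n^{-\delta}$, where $\delta=1+a-3b\in(0,1)$. We work with $f_{\rm iso}$. Put
$$
m=\lceil n^{\delta/4}\rceil,\qquad \eta_k=\min\{1,(k/m^2)^{16/\delta}\}.
$$
Then $\eta_{m+1}\le Cn^{-4}$ and $|\eta_{k+1}-\eta_k|\le C\eta_k\rho_k$. Since $\eta_k=1$ for $k\ge m^2$, the Cauchy–Schwarz inequality gives
$$
\sum_{m<k\le n}\eta_kU_k=1+O(m|U|)=1+o(1). \tag{5.3}
$$

**Step 2.** Martingale representation.

Let $\tilde R\in\mathcal P$ be the Taylor polynomial of $R(x)=\frac32x^2+O(|x|^3)$. It vanishes to second order, and its coefficient of $|\zeta|^2$ is $3/4$. Define polynomials backward by
$$
\Psi_n=0,\qquad \Psi_{k-1}=\mathcal T_k\Psi_k+U_k\tilde R\quad(m<k\le n). \tag{5.4}
$$
Lemma 5.1(a) gives $\|\Psi_k\|\le C\sum|U_j|\le C\sqrt n$. Put $M_k=\Psi_k(\zeta_k)-\mathbb E_{k-1}\Psi_k(\zeta_k)$. By (5.2), (5.4) and Lemma 2.1,
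$$
\sum_{k>m}U_kR(x_{k-1})=\Psi_m(\zeta_m)+\sum_{k>m}M_k+O_*\big(n^{3/2}\varepsilon_m^{D+1}\big).
$$
Fix $D$, depending only on $(a,b)$, so that the error is $O_*(1/n)$. Subtracting from $\hat x_n$ its conditional mean given $\mathcal F_m$, we obtain
$$
\sum_{k>m}\mathbb EM_k^2\le C\big(\operatorname{Var}_{\rm iso}(\hat x_n)+|U|^2+n^{-2}\big). \tag{5.5}
$$

**Step 3.** The variance controls all coefficients of $\Psi_k$.

Put $\hat\Psi_k=\Psi_k(\varepsilon_k\,\cdot)$ and
$$
E=\sum_{m<k\le n}\eta_k\rho_k\|\hat\Psi_k\|^2 .
$$
The noise moves $Z_k$ by $\alpha_k\xi_k(\alpha_k,1)$. Also $\partial_v\zeta(0)=1$ and $\alpha_k/\varepsilon_k=\sqrt{\rho_k}$. The mean value theorem therefore gives
$$
M_k=\sqrt{\rho_k}\,\xi_k\big(\part_1\hat\Psi_k(\zeta_{k-1}/\varepsilon_k)+o_*(1)\|\hat\Psi_k\|\big),
$$
where $\partial_1$ is the derivative in the real direction. By Lemma 5.1(c),
$$
\mathbb EM_k^2=\rho_k\big(Q(\hat\Psi_k)+o(1)\|\hat\Psi_k\|^2\big),\qquad Q(P)=\int(\partial_1P)^2d\nu. \tag{5.6}
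$$
The form $Q$ is degenerate, but its average over rotations is not:
$$
\bar Q(P)=\tfrac12\int|\nabla P|^2d\nu\ge C^{-1}\|P\|^2 .
$$

We show that $Q$ may be replaced by $\bar Q$. By (5.4), Lemma 5.1(b) and $\varepsilon_{k-1}/\varepsilon_k=1+O(\rho_k)$,
$$
\|\hat\Psi_{k-1}-\hat\Psi_k-\alpha_k\Omega\hat\Psi_k\|\le C\big(\rho_k\|\hat\Psi_k\|+\beta_k|U_k|\big).
$$
Define the quadratic form
$$
\Gamma(P)=\frac1{2\pi}\int_0^{2\pi}t\,(Q-\bar Q)(e^{t\Omega}P)\,dt .
$$
Integration by parts shows that its derivative at $P$ in the direction $\Omega P$ is $(Q-\bar Q)(P)$. Hence
$$
\Gamma(\hat\Psi_{k-1})-\Gamma(\hat\Psi_k)=\alpha_k(Q-\bar Q)(\hat\Psi_k)+O\big(\rho_k\|\hat\Psi_k\|^2+\beta_k|U_k|\|\hat\Psi_k\|+\beta_k^2U_k^2\big).
$$

Multiply by $\eta_k\mu_k$ and sum by parts. The boundary term at $n$ is zero, and the one at $m$ is $O(n^{-3})$. The increments of $\eta_k\mu_k$ are $O(\eta_k\mu_k\rho_k)$. Moreover,
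$$
\mu_k\beta_k|U_k|\|\hat\Psi_k\|\le\varepsilon_k\big(U_k^2+\rho_k\|\hat\Psi_k\|^2\big).
$$
Since $\mu_k,\varepsilon_k\to0$, we get
$$
\sum_{k>m}\eta_k\rho_k(Q-\bar Q)(\hat\Psi_k)=o(1)\big(E+|U|^2\big)+O(n^{-3}).
$$
Combining this with (5.5), (5.6) and $\eta_k\le1$ yields
$$
E\le C\big(\operatorname{Var}_{\rm iso}(\hat x_n)+|U|^2+n^{-2}\big). \tag{5.7}
$$

**Step 4.** The normalization of the weights forces $E$ to be large.

Let $u_k$ be the coefficient of $|\zeta|^2$ in $\Psi_k$. Then $|u_k|\le\|\hat\Psi_k\|/\beta_k$, and the corresponding coefficient of $\Omega\Psi_k$ is zero. So (5.4) and Lemma 5.1(b) give
$$
u_{k-1}-u_k=\tfrac34U_k+O\big(\rho_k\|\hat\Psi_k\|/\beta_k\big).
$$
Multiply by $\eta_k$, sum by parts and use (5.3). The boundary term is $O(n^{-3})$, so
$$
\tfrac34-o(1)\le C\sum_{k>m}\eta_k\frac{\rho_k}{\beta_k}\|\hat\Psi_k\|\le CE^{1/2}\Big(\sum_{k\le n}\frac{\rho_k}{\beta_k^2}\Big)^{1/2}.
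$$
The last sum is $\sum_{k\le n}\lambda_k^{-1}\asymp n/\lambda_n$. Thus $E\ge\lambda_n/(Cn)$, and (5.7) completes the proof. ∎

## 6 Conclusion

With vanishing damping, the energy of the iterates adds a slowly varying random term to the time average. For polynomial schedules and smooth problems with non-resonant Hessian and $V_1\ne0$, this term dominates the fluctuations when $\alpha_k/\mu_k^3\to\infty$. With Nesterov-type damping it then leads to non-Gaussian limits. Signed weights remove the bias, but no deterministic weights remove this term, and the optimal worst-case mean-square error has order $n^{-\min\{1,\,1+a-3b\}}$. We have not determined the optimal constant. Resonant Hessians and weights that depend on the observed run are not covered.

## 7 Appendix: Proofs of the lemmas

### 7.1 Proof of Lemma 2.1

Let $\mathcal E_k=f(x_k)+\frac12|v_k|^2+\frac23\mu_kx_k\cdot v_k$. For large $k$ it is comparable to $|Z_k|^2$. Drop the indices on the right sides below. Taylor's formula gives
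$$
\mathbb E_{k-1}\mathcal E_k-\mathcal E_{k-1}\le-\tfrac13\rho|v|^2-\tfrac23\rho\,x\cdot\nabla f(x)+o(\rho)|z|^2+C\alpha^2 .
$$
Convexity gives $x\cdot\nabla f(x)\ge f(x)$, so this is at most $-(\frac23-o(1))\rho\mathcal E+C\rho\beta$. For $j\ge2$, (A2) gives
$$
\mathbb E_{k-1}|\mathcal E_k-\mathcal E_{k-1}|^j\le C\alpha^j\big(\mathcal E^j+\mathcal E^{j/2}+\alpha^j\big).
$$
Expand $\mathcal E_k^l$ for an integer $l\ge1$, and use $\alpha^2=\rho\beta$ and Young's inequality. For any $\epsilon>0$ and all large $k$,
$$
\mathbb E\mathcal E_k^l\le\big(1-(\tfrac{2l}3-\epsilon)\rho_k\big)\mathbb E\mathcal E_{k-1}^l+C\rho_k\beta_k^l .
$$
Now $\beta_{k-1}^l/\beta_k^l=1+lc/k+O(k^{-2})$, and $\limsup c/(k\rho_k)<2/3$ by (A1). For small $\epsilon$, induction gives $\mathbb E\mathcal E_k^l\le C\beta_k^l$. The finitely many initial iterates have all moments by (A2) and (A3). ∎

### 7.2 Proof of Lemma 2.2

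In the scaled variables $\alpha=\varepsilon^2\mu$ and $\sqrt\rho=\varepsilon\mu$, and one step is
$$
p'-p=\varepsilon\mu\big[\xi(\varepsilon q,s)-\varepsilon\mu p-\nabla f(\varepsilon q)\big],\qquad q'-q=\varepsilon^2\mu\,p' .
$$
Expand $\psi(y')$ around $y$, take expectations and divide by $\alpha$. The first-order terms give $\mathcal H_\varepsilon\psi-\mu p\cdot\nabla_p\psi$, up to a multiple of $\varepsilon^2\mu$. The second-order terms give $\frac\mu2\Sigma:\nabla_p^2\psi$, up to a multiple of $\varepsilon\mu$. The terms of order $l\ge3$ carry the factor $\varepsilon^{l-2}\mu^{l-1}$.

The functions $\nabla f$ and the moments of $\xi(x,s)$ are smooth with derivatives of polynomial growth. This gives (2.3) and the stated expansions. Formula (2.4) follows from $y_k'-y_k=\sqrt{\rho_k}\,((0,\xi_k)+o_*(1))$. ∎

### 7.3 Proof of Lemma 2.4

Choose $M$ so that $\mu_k^{-1}\mathcal H_{\varepsilon_k}J^{\varepsilon_k}(y_k)=O_*(k^{-N})$. For polynomials $\phi$ and $\chi$, Lemma 2.2 gives, at $(y_k;\varepsilon_k,\mu_k)$,
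$$
\mu^{-1}\mathcal G\big[\phi(J^\varepsilon)+\mu\chi\big]=\mathcal S(\phi\circ I)+\mathcal H_0\chi+\sum_{i+j\ge1}\varepsilon^i\mu^jP_{ij}+O_*(k^{-N}). \tag{7.1}
$$
The sum is finite and the $P_{ij}$ are polynomials in $y$.

For (a), use (2.5) to solve $\mathcal H_0\chi_\phi=(\bar{\mathcal S}\phi)\circ I-\mathcal S(\phi\circ I)$.

For (b), the polynomial $P_0+\mathcal S(\phi_0\circ I)$ has the constant average $\pi\langle P_0\rangle$. By (2.5) we can choose $\chi$ with
$$
P_0+\mathcal S(\phi_0\circ I)+\mathcal H_0\chi=\pi\langle P_0\rangle .
$$
Then, up to $O_*(k^{-N})$, the residual $P+\mu^{-1}\mathcal G[\phi_0(J^\varepsilon)+\mu\chi]-\pi\langle P_0\rangle$ contains only terms of positive degree in $(\varepsilon,\mu)$.

Apply the same construction to the coefficient of each term of lowest degree, and multiply the resulting corrector by the corresponding $\varepsilon^i\mu^j$. By (7.1), each round raises the lowest degree of the residual. Both $\varepsilon_k$ and $\mu_k$ decay polynomially, so after finitely many rounds the residual is $O_*(k^{-N})$. Now use (2.3) and $\alpha_k\mu_k=\rho_k$. ∎

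### 7.4 Proof of Lemma 5.1

Let $\Phi_k$ be the noise-free step, so that $\Phi_k(0)=0$ and $Z_k=\Phi_k(Z_{k-1})+\alpha_k\xi_k(\alpha_k,1)$. Expanding in the noise and using (5.1), we get
$$
\mathcal T_k=\mathrm{Id}+\alpha_k\Omega+\rho_k\mathcal K+O(\alpha_k^2), \tag{7.2}
$$
where $\mathcal K$ is the truncation of $-v\partial_v$ to $\mathcal P$. Neither $\mathcal K$ nor composition with $\Phi_k$ lowers the order of vanishing at zero. The term of order $l$ in the noise lowers it by at most $l$, and the term of order one has mean zero. So the entries of $\mathcal T_k$ that lower the degree by $l\ge1$ are $O(\alpha_k^{\max(l,2)})$.

*Part (b).* The scaling multiplies an entry that raises the degree by $l$ by $\varepsilon_k^l$, and an entry that lowers it by $l$ by $\varepsilon_k^{-l}$. Since $\alpha_k^{\max(l,2)}\varepsilon_k^{-l}\le C\rho_k$, the claim follows from (7.2).

*Part (a).* Work modulo constants, which $\mathcal T_k$ fixes. Let $\bar{\mathcal K}$ be the average of $e^{-t\Omega}\mathcal Ke^{t\Omega}$ over a period. Since $\Omega$ is diagonal on monomials, there is an operator $\mathcal C$ with $[\Omega,\mathcal C]=\bar{\mathcal K}-\mathcal K$. From (7.2) and $\mu_k-\mu_{k-1}=o(\rho_k)$,
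$$
(\mathrm{Id}+\mu_{k-1}\mathcal C)^{-1}\,\mathcal T_k\,(\mathrm{Id}+\mu_k\mathcal C)=\mathrm{Id}+\alpha_k\Omega+\rho_k\bar{\mathcal K}+o(\rho_k). \tag{7.3}
$$
The degree-preserving part of $\mathcal K$ is $-\frac12(\zeta+\bar\zeta)(\partial_\zeta+\partial_{\bar\zeta})$. Hence $\bar{\mathcal K}$ acts in degree $l$ as $-l/2$, plus terms of higher degree.

Choose an inner product in which the monomials are orthogonal and those of degree $l$ have length $\epsilon^l$. Then $\Omega$ is skew-adjoint. For small fixed $\epsilon$, the symmetric part of $\bar{\mathcal K}$ is at most $-1/4$. As $\alpha_k^2=o(\rho_k)$, the operator (7.3) has norm at most one for large $k$. Multiplying these operators proves (a).

*Part (c).* Taylor's formula, (5.1) and Lemma 2.1 give
$$
\zeta_k=(1+i\alpha_k)\zeta_{k-1}-\rho_k\operatorname{Re}\zeta_{k-1}+\alpha_k\xi_k(1+d_k)+o_*(\rho_k\varepsilon_k),
$$
where $d_k=o_*(1)$ is $\mathcal F_{k-1}$-measurable. For $\tilde\zeta_k=\zeta_k+\frac12\mu_k\operatorname{Im}\zeta_k$ this becomes
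$$
\tilde\zeta_k=(1-\rho_k/2)e^{i\alpha_k}\tilde\zeta_{k-1}+\alpha_k\xi_k(1+d_k')+o_*(\rho_k\varepsilon_k),
$$
with $d_k'$ of the same kind.

We use an elementary consequence of (A1). If $|t_k|\le(1-\rho_k/2)^l|t_{k-1}|+o(\rho_k\varepsilon_k^l)$ for large $k$, then $t_k=o(\varepsilon_k^l)$. Solve the recursion from a fixed large index. Apply this fact with $l=1$ to the last error, and with $l=2$ to the variance of the terms in $d_j'$. We obtain
$$
\zeta_k=\sum_jb_{kj}\xi_j+o_{L^2}(\varepsilon_k),\qquad b_{kj}=\alpha_j\prod_{l=j+1}^k(1-\rho_l/2)e^{i\alpha_l}.
$$

The same fact, applied to the scalar recursions for the following sums, gives three estimates:

- $\beta_k^{-1}\sum_j|b_{kj}|^2$ tends to $1$ if $\gamma<1$, and to $r/(r-c)$ if $\gamma=1$.
- $\sum_j|b_{kj}|^4=o(\beta_k^2)$.
- $\sum_jb_{kj}^2=o(\beta_k)$, because $\sum_jb_{kj}^2-\frac i2\alpha_k$ obeys a recursion with multiplier $(1-\rho_k/2)^2e^{2i\alpha_k}$ and forcing $O(\alpha_k\rho_k)=o(\rho_k\beta_k)$.

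Lyapunov's CLT now gives a nondegenerate rotation-invariant Gaussian limit. The moments converge by Lemma 2.1. ∎
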